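# Multi-Area Tensor Observability without Local Identifiability via Nonlinear Dilworth Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when noiseless samples from several areas fix the factors of a generic rank-$F$ state tensor up to finitely many choices. No area has to be identifiable by itself. We assume that $F\ge4$ and that each area has at least $F$ phases, all sampled on one otherwise arbitrary pattern of at least $F$ measurement–time pairs. The remaining degrees of freedom are given exactly by a minimum over partitions of the areas, which involves unions of *translated* patterns. The formula fails for $F=3$. It follows from a general theorem that extends the $F$-fold Dilworth truncation formula of Lovász from linear forms to arbitrary spaces of rational functions. When the criterion holds at rank $F+1$, two necessary lattice conditions suffice for uniqueness at rank $F$. For block patterns with at least two measurement types and two time steps, the formula can be evaluated in deterministic polynomial time.

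## I. Introduction

A state estimator is useful only if the installed meters determine the state. When the network model is known, this can be examined combinatorially through topological observability [2]. Model-free estimation replaces the network equations by a low-rank canonical polyadic decomposition (CPD) of a Phase × Measurement × Time tensor [3]. It needs a corresponding theory of meter placement.

Liu, Zamzam and Bernstein [1] sought the minimum measuring requirements when this tensor is divided among areas that sample different quantities at different times. Extending [4], they showed that recovery is possible if every area has a unique CPD and the areas overlap enough for their factors to be aligned. In that approach, cooperation only resolves permutations and scalings. An area with too few samples to decompose its own data still constrains the shared factors, and the minimum requirements depend on how such partial constraints add up.

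Earlier results give parts of the answer. The authors of [5], [6] derived uniqueness conditions for coupled and fiber-sampled CPDs in terms of matrices built from the factors. Rigidity theory gives a Jacobian test and sufficient combinatorial conditions [7], as well as bounds for random sampling [8]. A counting criterion for arbitrary masks is stated in [9]. Its Lemma 3 prescribes an $F\times F$ block of one factor, which an essentially unique CPD does not allow, so we do not rely on it. The closest exact combinatorial result is [10], which treats coordinate projections of a subspace and so corresponds to a single measurement type.

Suppose that $F\ge4$, the factors are generic, and every sampling pattern has at least $F$ entries and is shared by at least $F$ phases. This paper contributes:

- (a) an exact formula for the degrees of freedom left by arbitrary patterns, and hence a necessary and sufficient condition for finitely many solutions;
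- (b) a necessary and sufficient condition for uniqueness, valid when the condition in (a) holds with one unit of rank to spare;
- (c) a deterministic polynomial-time evaluation of the formula for blocks of size at least $2\times2$.

All three rest on Theorem 3, a rank formula for arbitrary spaces of rational functions. Its linear case is Lovász's theorem [11], [12]. Its case of a single space is an infinitesimal form of the trisecant lemma [13].

Sections II and III give the preliminaries and the model. Section IV states the results, Section V gives the algorithm, and Section VI works through examples. Section VII concludes, and the appendices contain the proofs.

## II. Preliminaries

We write $\mathcal X=[\![\mathbf A,\mathbf B,\mathbf C]\!]\in\mathbb R^{I\times J\times K}$ when
$$\mathcal X(i,j,k)=\sum_{f=1}^F\mathbf A(i,f)\mathbf B(j,f)\mathbf C(k,f).$$
Two factor triples are *equivalent* if they differ by a common column permutation and by scalings that preserve each rank-one term.

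We use some standard facts about a finite family of nonzero vectors [19]. A *circuit* is a minimal dependent subfamily. Being equal or lying in a common circuit is an equivalence relation, whose classes are the *components*. Rank is additive over components. If there is only one component, then for every split into two nonempty parts, the ranks of the parts sum to more than the total rank.

The uniqueness proof also uses the following result.

**Esterov's theorem** [15, Thm. 1.5]. *Let $E_1,\dots,E_k\subset\mathbb Z^k$ be finite sets whose internal differences together generate $\mathbb Z^k$. Suppose that, for $0<l<k$, the internal differences of any $l$ of the sets span more than $l$ dimensions. Then the monodromy group of the general polynomial system with these supports is the full symmetric group on its roots in $(\mathbb C^*)^k$.*

## III. Problem Formulation

Let $J,K\ge2$. The phases are partitioned into $N$ areas. Area $n$ has $I_n$ phases and a *pattern* $S_n\subseteq\{1,\dots,J\}\times\{1,\dots,K\}$. It observes $\mathcal X(i,j,k)$ for each of its phases $i$ and each $(j,k)\in S_n$. Throughout, we assume
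$$I_n\ge F,\qquad |S_n|\ge F\qquad(n=1,\dots,N).\tag{1}$$

The second inequality is necessary, since each row of $\mathbf A$ has $F$ unknowns. The first is a restriction. A controller whose phases use several patterns counts as several areas. The three main schemes tested on the 123-bus feeder in [1] satisfy (1), with $F=7$ and at least eight phases per pattern.

The real factors are drawn from an absolutely continuous distribution. A *solution* is a complex factor triple with $F$ columns that reproduces all samples.

**Definition 1.** The scheme is *observable at rank $F$* if, almost surely, there are finitely many inequivalent solutions. It is *identifiable at rank $F$* if, almost surely, there is only one.

## IV. Identifiability Conditions

### A. Sampling Notations

Put $D=J+K-2$. Scale a column $b$ of $\mathbf B$ and the matching column $c$ of $\mathbf C$ so that $b_1=c_1=1$, and set
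$$x=(b_2,\dots,b_J,c_2,\dots,c_K)\in\mathbb C^D.$$
Each product $b_jc_k$ is a monomial in $x$. We identify $(j,k)$ with its exponent vector, so that $S_n\subset\mathbb Z^D$.

**Definition 2.** For a set $\mathcal C$ of areas, let $L(\mathcal C)$ be the lattice generated by the differences $e-e'$ with $e,e'\in S_n$ and $n\in\mathcal C$. Define
$$\delta(\mathcal C)=\operatorname{rank}L(\mathcal C),\qquad u(\mathcal C)=\min_{\tau_n\in\mathbb Z^D}\Big|\bigcup_{n\in\mathcal C}(S_n+\tau_n)\Big|.$$
With $\Pi$ ranging over the partitions of $\mathcal N_F=\{n:|S_n|>F\}$, define
$$R_F=\min_\Pi\sum_{\mathcal C\in\Pi}\min\{\delta(\mathcal C),\ u(\mathcal C)-F\}.\tag{2}$$

The two terms describe two limits on what a group of areas can learn about one rank-one term. The group sees only $\delta(\mathcal C)$ of its shared parameters. It also learns no more than a single area would learn from a union of translates of its patterns.

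### B. Main Results

The first theorem says that there are no other limits.

**Theorem 1.** *Let $F\ge4$ and assume (1). Almost surely, the real solutions near the true factors form, modulo scaling, a manifold of dimension*
$$F\,(D-R_F).$$
*The scheme is observable at rank $F$ if and only if $R_F=D$.*

**Corollary 1.** *Suppose in addition that exactly $D$ areas have $|S_n|=F+1$ and all others have $|S_n|=F$. Then the scheme is observable if and only if every nonempty $\mathcal C\subseteq\mathcal N_F$ satisfies*
$$|\mathcal C|\le\delta(\mathcal C)\quad\text{and}\quad|\mathcal C|\le u(\mathcal C)-F.$$

If each of these $D$ areas has exactly $F$ phases, the scheme takes $F(I+J+K-2)$ samples, which is the number of free parameters. Corollary 1 is thus an analogue of Laman's description of minimally rigid graphs in the plane [21].

**Theorem 2.** *Let $F\ge4$ and assume (1). Identifiability at rank $F$ requires:*

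1. *$L(\mathcal N_F)=\mathbb Z^D$;*
2. *$\delta(\mathcal P)+\delta(\mathcal Q)>D$ for every split of $\mathcal N_F$ into nonempty sets $\mathcal P$ and $\mathcal Q$.*

*If $R_{F+1}=D$, these two conditions are also sufficient.*

The principle of passing from finiteness at rank $F+1$ to uniqueness at rank $F$ is known for secant varieties [14] and was applied to completion in [7], [8]. Appendix C proves the version needed here from Esterov's theorem.

**Remark 1.** The hypothesis $R_{F+1}=D$ cannot be weakened to $R_F=D$. A fully sampled generic $5\times3\times3$ tensor of rank five has six decompositions [20].

**Remark 2.** If $(J-1)(K-1)\ge F-1$, full sampling has $R_F=D$. By Appendix B, the map from normalized factors to tensors is then an immersion at the true factors. In this range, an unobservable scheme admits a continuum of different state tensors, and not merely of different factors.

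### C. The Underlying Rank Formula

Let $H_1,\dots,H_N$ be finite-dimensional spaces of rational functions on $\mathbb C^D$, each of dimension at least $F$. For generic points $x_1,\dots,x_F$, put
$$W_n=\{w\in H_n:w(x_1)=\dots=w(x_F)=0\},$$
and define
$$\begin{aligned}
r_F(\mathcal C)&=\dim\operatorname{span}\{\nabla w(x_1):w\in W_n,\ n\in\mathcal C\},\\
\delta(\mathcal C)&=\dim\operatorname{span}\{\nabla(h/h')(x_1):h,h'\in H_n,\ h'(x_1)\ne0,\ n\in\mathcal C\},\\
u^*(\mathcal C)&=\min_{\gamma_n}\ \dim\sum_{n\in\mathcal C}\gamma_nH_n .
\end{aligned}$$
Here the $\gamma_n$ range over nonzero rational functions. When $H_n$ is spanned by the monomials in $S_n$, this $\delta$ agrees with Definition 2.

**Theorem 3.** *If $F\ge4$, then*
$$r_F(\{1,\dots,N\})=\min_\Pi\sum_{\mathcal C\in\Pi}\min\{\delta(\mathcal C),\ u^*(\mathcal C)-F\},$$
*where $\Pi$ ranges over the partitions of $\{1,\dots,N\}$. If every $H_n$ is spanned by Laurent monomials, the identity remains true with the $\gamma_n$ restricted to Laurent monomials.*

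The proof is in Appendix A. It differentiates linear dependencies among the constraints, as is done with stresses in rigidity theory [16]. Its central step uses the fact that principal minors cannot distinguish a matrix from its transpose, an ambiguity studied in [17], [18]. Each of $F-1$ points supplies a matrix, and each entry of these matrices can take at most two values. Once there are three such points, symmetry forces the matrices to agree.

## V. Algorithms

For blocks with at least two measurement types and two time steps, the translations in (2) can be dropped.

**Proposition 1.** *Let $F\ge4$. Suppose that each $n\in\mathcal N_F$ has $S_n=\mathcal M_n\times\mathcal T_n$ with $|\mathcal M_n|,|\mathcal T_n|\ge2$. Then $R_F$ is unchanged when $u(\mathcal C)$ is replaced in (2) by $|\bigcup_{n\in\mathcal C}S_n|$. Moreover, Algorithm 1 computes $R_F$ in deterministic polynomial time.*

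**Algorithm 1: Evaluation of $R_F$ for block patterns**

1. For $n\in\mathcal N_F$, let $V_n$ be the space of $J\times K$ arrays that are supported on $S_n$ and sum to zero.
2. Let $V_0$ be the space of arrays whose row and column sums all vanish.
3. With $\Pi$ ranging over the partitions of $\{0\}\cup\mathcal N_F$, compute
$$\varrho=\min_\Pi\sum_{\mathcal C\in\Pi}\Big(\dim\sum_{n\in\mathcal C}V_n-(F-1)\Big).$$
4. Return $\varrho-(J-1)(K-1)+F-1$.

For any family of subspaces, the minimum in step 3 can be computed in deterministic polynomial time [12, Thm. 1.6]. Correctness is proved in Appendix D.

## VI. Examples

### A. Slab Sampling

Let $J=2$, $t\ge3$ and $N=K\ge2t-1$, so that $D=K$. Area $n$ has at least $2t-1$ phases and samples both measurement types at times $n,\dots,n+t-1$ modulo $K$.

Take $F=2t-1$. A nonempty set $\mathcal C$ covers at least $\min\{K,|\mathcal C|+t-1\}$ time steps, so $|\bigcup_{n\in\mathcal C}S_n|-F\ge|\mathcal C|$. The differences between times $n$ and $n+1$, together with the difference between the two types, give $\delta(\mathcal C)\ge|\mathcal C|$. Hence $R_{2t-1}=D$ by Proposition 1.

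The differences generate $\mathbb Z^D$, and every area contains the type difference. By Theorem 2, the scheme is identifiable at rank $2t-2$. In contrast, Theorem 1 shows that the subtensor of one area has infinitely many decompositions as soon as $F>t$. Cooperation nearly doubles the identifiable rank.

### B. Fiber Sampling

Translations can matter even for pairwise disjoint patterns. Let $F=4$ and $J=3$, and let $T_1,T_2,T_3$ be disjoint triples of time steps. Put
$$S_1=(\{2\}\times T_3)\cup(\{3\}\times T_2),$$
and define $S_2$ and $S_3$ by permuting $1,2,3$ cyclically.

Each area supplies two constraints per rank-one term, and the count without translations gives six in total. After the monomials of $S_n$ are multiplied by $b_n$, the union has only nine elements. Hence $R_4\le9-4=5$.

### C. Failure at Rank Three

Let $F=J=K=3$ and use the four blocks $\{1,j\}\times\{1,k\}$ with $j,k\in\{2,3\}$. Sets of $1,2,3,4$ blocks have $\delta\ge2,3,4,4$ and $u\ge4,6,6,7$, respectively. So (2) equals $4=D$.

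Block $(j,k)$ says that $c_k$ is the image of $b_j$ under the Möbius map that fits the three true pairs. The composite $b_2\to c_2\to b_3\to c_3\to b_2$ fixes three points, so it is the identity. One constraint is therefore redundant, and the scheme is not observable. Theorem 1 does not extend to $F=3$.

## VII. Concluding Remarks and Future Research

For generic factors, $F\ge4$ and patterns satisfying (1), observability is decided by the count (2). One spare unit of rank and two necessary lattice conditions then give uniqueness.

The results do not cover ranks below four, areas with fewer than $F$ phases, or noise. They also leave open the uniqueness question when $R_F=D>R_{F+1}$, the deterministic polynomial-time evaluation of (2) for general patterns, and the efficient computation of the factors.

## Appendix A: Proof of Theorem 3

The configuration $X=(x_1,\dots,x_F)$ is generic, so all ranks below are locally constant. Elements of the corresponding kernels therefore extend holomorphically to nearby configurations. A dot denotes the derivative of such an extension. A statement valid for generic $X$ stays valid when the points are relabeled, which we call *symmetry*.

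We use the following fact twice.

**(P)** If a space of rational functions has dimension at least two and does not depend on $x_f$, then some member vanishes at $x_f$ with nonzero gradient.

To see this, take independent members $h,h'$. Their ratio is nonconstant, so $h-(h/h')(x_f)\,h'$ has the required property.

### 1) Flexes and stresses

A vector $v$ is a *flex* of $\mathcal C$ at $x_f$ if $\partial_vw(x_f)=0$ for all $w\in W_n$ and $n\in\mathcal C$. The $F$ evaluations are independent on each $H_n$. So $v$ is a flex exactly when there are coefficients $\lambda_{ng}$, necessarily unique, with
$$\partial_vh(x_f)=\sum_{g=1}^F\lambda_{ng}h(x_g)\qquad(h\in H_n,\ n\in\mathcal C).\tag{3}$$

The flexes form a space of dimension $D-r_F(\mathcal C)$. Those with $\lambda_{ng}=0$ for all $n$ and all $g\ne f$ are the vectors that annihilate every ratio $h/h'$ at $x_f$. They form a subspace of dimension $D-\delta(\mathcal C)$. Hence $r_F(\mathcal C)\le\delta(\mathcal C)$.

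Call $\mathcal C$ *flexible* if this inequality is strict. By symmetry, this happens exactly when, for any given $f\ne g$, some flex at $x_f$ has $\lambda_{ng}\ne0$ for some $n$.

Replacing $H_n$ by $\gamma_nH_n$ only rescales the gradients of the members of $W_n$. All the spaces $\gamma_nW_n$ lie in the subspace of $\sum_n\gamma_nH_n$ that vanishes on $X$, which has codimension $F$. Therefore
$$r_F(\mathcal C)\le\min\{\delta(\mathcal C),\ u^*(\mathcal C)-F\}.\tag{4}$$
Since $r_F$ is subadditive, this proves "$\le$" in Theorem 3.

A *stress* at $x_f$ is a tuple $(w_n)_{n\in\mathcal C}$ with $w_n\in W_n$ and $\sum_n\nabla w_n(x_f)=0$.

**Lemma 1.** *Let $(w_n)$ be a stress at $x_f$, and let $v$ be a flex at $x_f$ with coefficients $\lambda_{ng}$. For each $g\ne f$, the tuple $(\lambda_{ng}w_n)$ is a stress at $x_g$.*

*Proof.* Move $x_g$ with an arbitrary velocity $\xi$. Extend $v$ as a flex and each $w_n$ as a member of $W_n$. Differentiating $\partial_vw_n(x_f)=0$ and summing over $n$ gives
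$$\sum_n\partial_{\dot v}w_n(x_f)+\sum_n\partial_v\dot w_n(x_f)=0.$$
The first sum vanishes because $(w_n)$ is a stress. The function $\dot w_n\in H_n$ vanishes at every point of $X$ except $x_g$, where it equals $-\partial_\xi w_n(x_g)$. By (3), $\sum_n\lambda_{ng}\partial_\xi w_n(x_g)=0$. ∎

**Lemma 2.** *If a single space $H$ is flexible, then $r_F(\{H\})=\dim H-F$.*

*Proof.* Otherwise some nonzero member of $H$ vanishes on $X$ and has zero gradient at $x_1$. Let $U$ consist of the members of $H$ that vanish at $x_1,x_3,\dots,x_F$ and have zero gradient at $x_1$. This space does not depend on $x_2$, and it has a nonzero member vanishing at the generic point $x_2$. Thus $\dim U\ge2$.

Apply Lemma 1 to a flex at $x_1$ whose coefficient at $x_2$ is nonzero. It shows that every member of $U$ vanishing at $x_2$ has zero gradient there. This contradicts (P). ∎

### 2) Atoms and circuits

A space of dimension $F$ contributes nothing to $r_F$ and costs nothing as a singleton part. We may therefore assume that $\dim H_n>F$ for all $n$.

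Fix a basis of each $H_n$, using monomials in the monomial case. An *atom* $a$ of $H_n$ is a set of $F+1$ basis elements, labeled by $n$. Its span $H_a$ contains, up to scale, one nonzero function $w_a$ vanishing on $X$.

Any $F$ basis elements are independent on $X$. Hence $w_a$ involves all $F+1$ elements of $a$, and the functions $w_a$ of the atoms of $H_n$ span $W_n$. Applying (P) to the members of $H_a$ that vanish at the other $F-1$ points gives $\nabla w_a(x_f)\neq0$. Circuits and components of atoms refer to these gradients. By symmetry, they do not depend on $f$.

All atoms of one space lie in one component. Indeed, let $a$ and $b$ differ by one exchange, and let $c$ be a third atom in $a\cup b$. The functions $w_a,w_b,w_c$ are pairwise nonproportional and lie in a two-dimensional space. So either $\{a,b\}$ or $\{a,b,c\}$ is a circuit. We may thus regard the components as a partition of $\{1,\dots,N\}$.

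For a circuit, write its unique dependency at $x_f$ as
$$\sum_a\rho_{af}\nabla w_a(x_f)=0,\qquad\rho_{af}\ne0.$$
By Lemma 1, for every flex of the circuit at $x_f$ and every $g\ne f$,
$$\lambda_{ag}\rho_{af}/\rho_{ag}\quad\text{does not depend on }a.\tag{5}$$

**Lemma 3.** *Let $F\ge4$, let $a,b$ belong to a flexible circuit, and let $f\neq g$. Then the rational function*
$$\frac{\rho_{ag}\rho_{bf}}{\rho_{af}\rho_{bg}}\tag{6}$$
*of $X$ depends only on $x_f$ and $x_g$.*

*Proof.* By symmetry, it suffices to show that (6) does not depend on $x_F$ when $f,g<F$. Number the atoms of the circuit $1,\dots,m$.

*Step 1: a matrix at each point.* Choose $h_a\in H_a$ vanishing at $x_1,\dots,x_{F-1}$ with $\rho_{aF}h_a(x_F)=1$. For $f<F$, put
$$p_a^f=\rho_{af}\nabla w_a(x_f),\qquad z_a^f=\rho_{af}\nabla h_a(x_f).$$
The vectors $p_1^f,\dots,p_m^f$ sum to zero. The first $m-1$ of them form a basis of a space $Q_f$, whose annihilator is the space of flexes at $x_f$.

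For such a flex $v$, (3) gives $z_a^f\cdot v=\lambda_{aF}\rho_{af}/\rho_{aF}$. This is independent of $a$ by (5), and it is nonzero for some $v$ by flexibility. Hence $z_m^f\notin Q_f$, and there is a matrix $M^f$ with
$$z_a^f-z_m^f=\sum_{b<m}M^f_{ab}\,p_b^f\qquad(a<m).$$

Let $s=(s',s_m)\in\mathbb C^m$. In the basis $p_1^f,\dots,p_{m-1}^f,z_m^f$, the vectors $p_a^f+s_az_a^f$ are the rows of
$$\begin{pmatrix}\mathbf I+\operatorname{diag}(s')M^f&s'\\-\mathbf 1^{T}&s_m\end{pmatrix}.\tag{7}$$
For small $s$, this matrix is singular exactly when $s_m=\Phi_f(s')$, where
$$\begin{aligned}\Phi_f(s')&=-\mathbf 1^T\big(\mathbf I+\operatorname{diag}(s')M^f\big)^{-1}s'\\&=-\sum_as_a+\sum_{a,b}M^f_{ab}s_as_b-\sum_{a,b,c}M^f_{ab}M^f_{bc}s_as_bs_c+\cdots.\end{aligned}$$

*Step 2: the series agree.* Replace $x_F$ by a nearby point $y$. Then $w_a$ is replaced by $w_a+s_a(y)h_a$, where $s_a(y)=-w_a(y)/h_a(y)$. The atoms still form a circuit, so $s_m(y)=\Phi_f(s'(y))$ for every $f<F$.

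The gradients $\nabla s_a(x_F)=-\rho_{aF}\nabla w_a(x_F)$ with $a<m$ are independent. Thus $s'(y)$ covers a neighborhood of zero, and $\Phi_f$ does not depend on $f$.

For $a\neq b$, compare the coefficients of $s_a^2$, $s_as_b$ and $s_a^2s_b$. The last one is $-M^f_{aa}(M^f_{ab}+M^f_{ba})-M^f_{ab}M^f_{ba}$. It follows that all diagonal entries $M^f_{aa}$, and the quantities
$$M^f_{ab}+M^f_{ba}\qquad\text{and}\qquad M^f_{ab}M^f_{ba},$$
do not depend on $f$. Each entry $M^f_{ab}$ therefore takes at most two values as $f$ ranges over $1,\dots,F-1$.

*Step 3: the matrices agree.* The property $M^f_{ab}=M^g_{ab}$ does not depend on the choices made:

- Rescaling $w_a$, or rescaling $\rho_{\cdot f}$ for some $f<F$, leaves the matrices unchanged.
- Rescaling $\rho_{\cdot F}$ multiplies all of them by one scalar.
- Adding $t_aw_a$ to each $h_a$ adds $\operatorname{diag}(t_1,\dots,t_{m-1})+t_m\mathbf 1\mathbf 1^T$ to all of them.

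Make the choices rational in $X$. Since $F-1\ge3$, Step 2 gives
$$(M^1_{ab}-M^2_{ab})(M^1_{ab}-M^3_{ab})(M^2_{ab}-M^3_{ab})=0$$
identically. One factor must vanish identically. By symmetry among $x_1,\dots,x_{F-1}$, we get $M^f_{ab}=M^g_{ab}$ for all $f,g<F$.

*Step 4: conclusion.* The matrix (7) is now the same for all $f<F$. So is its row dependency $(\sigma_a)$ at $s=s(y)$. Moving $x_F$ to $y$ thus replaces $\rho_{af}$ by $\sigma_a\rho_{af}$ for every $f<F$, which leaves (6) unchanged. ∎

### 3) Merging a component

**Lemma 4.** *Let $F\ge4$ and let $\mathcal C$ be a flexible component. There are nonzero rational functions $\gamma_n$ such that $\tilde H=\sum_{n\in\mathcal C}\gamma_nH_n$ is flexible and*
$$r_F(\mathcal C)=r_F(\{\tilde H\})=\dim\tilde H-F.$$
*In the monomial case, the $\gamma_n$ can be taken to be Laurent monomials.*

*Proof.* If $|\mathcal C|=1$, this is Lemma 2. Otherwise fix $o\in\mathcal C$.

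*Step 1: the multipliers.* Consider a flex of $\mathcal C$ at $x_f$, and let $g\ne f$. Any two atoms of $\mathcal C$ share a circuit. By (5), the coefficients $\lambda_{ng}$ for $n\in\mathcal C$ are therefore all zero or all nonzero. The second case occurs for some flex, so every circuit in $\mathcal C$ is flexible.

For $n\ne o$, choose a circuit containing an atom $a$ of $H_n$ and an atom $b$ of $H_o$. By Lemma 3, (6) equals $q_n(x_f,x_g)$ for a rational function $q_n$. By symmetry, $q_n$ is the same for all pairs $(f,g)$. From (5) and the form of (6),
$$\lambda_{ng}=q_n(x_f,x_g)\lambda_{og},\qquad q_n(x_1,x_2)\,q_n(x_2,x_3)=q_n(x_1,x_3).$$
Fixing $x_1$ in the second identity shows that $q_n(x,y)=\gamma_n(y)/\gamma_n(x)$ for a rational function $\gamma_n$. Put $\gamma_o=1$.

In the monomial case, the substitution $x\mapsto tx$ preserves each $H_n$. Here $t\in(\mathbb C^*)^D$ acts coordinatewise. It carries flexes at $X$ to flexes at $tX$ with the same coefficients, so $q_n(tx,ty)=q_n(x,y)$. Hence $\gamma_n(tx)/\gamma_n(x)$ does not depend on $x$. The divisor of $\gamma_n$ on $(\mathbb C^*)^D$ is then invariant under every $t$, so it is empty. Thus $\gamma_n$ is a constant times a Laurent monomial.

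*Step 2: common coefficients.* Replace each $H_n$ by $\gamma_nH_n$. The flexes do not change. For $g\ne f$, the coefficient $\lambda_{ng}$ is multiplied by $\gamma_n(x_f)/\gamma_n(x_g)$, so it no longer depends on $n$.

It remains to treat $g=f$. Let $\xi$ be any flex at $x_2$, with coefficients $\mu_{ng}$. Choose a flex $v$ at $x_1$ whose common coefficient $\lambda=\lambda_{n2}$ is nonzero. Move $x_2$ with velocity $\xi$, extend $v$ as a flex, and differentiate (3):
$$\partial_{\dot v}h(x_1)=\sum_g(\dot\lambda_{ng}+\lambda\mu_{ng})\,h(x_g)\qquad(h\in H_n).$$
Thus $\dot v$ is a flex at $x_1$. Its coefficient at $x_2$ is $\dot\lambda+\lambda\mu_{n2}$, and this cannot depend on $n$. So $\mu_{n2}$ does not depend on $n$ either.

Identity (3) for $\xi$ therefore extends linearly to $\tilde H$. Conversely, a flex of $\tilde H$ is a flex of each summand. Hence $\mathcal C$ and $\tilde H$ have the same flexes with the same coefficients. In particular $\tilde H$ is flexible, and Lemma 2 applies. ∎

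To finish the proof of Theorem 3, let $\Pi$ be the partition into components, over which $r_F$ is additive. A component that is not flexible has $r_F(\mathcal C)=\delta(\mathcal C)$. A flexible one has $r_F(\mathcal C)=u^*(\mathcal C)-F$ by Lemma 4 and (4), with monomial multipliers in the monomial case. This partition attains the bound. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Almost surely, the factor entries are algebraically independent over $\mathbb Q$. Normalize the columns as in Section IV-A to obtain generic points $x_1,\dots,x_F$. Let $H_n$ be spanned by the monomials in $S_n$. The samples of phase $i$ in area $n$ are the values $\sum_f\mathbf A(i,f)h(x_f)$ for these monomials $h$.

A perturbation $(\dot{\mathbf A},v_1,\dots,v_F)$ is in the kernel of the Jacobian exactly when
$$\sum_f\dot{\mathbf A}(i,f)h(x_f)+\sum_f\mathbf A(i,f)\partial_{v_f}h(x_f)=0$$
for all $n$, all phases $i$ of area $n$, and all $h\in H_n$.

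By (1), the rows of $\mathbf A$ in each area have rank $F$. Taking $h\in W_n$ therefore shows that each $v_f$ is a flex at $x_f$. Conversely, any choice of flexes determines a unique $\dot{\mathbf A}$ through (3). Areas outside $\mathcal N_F$ have $W_n=0$. By Theorem 3, the kernel has dimension
$$F\big(D-r_F(\mathcal N_F)\big)=F(D-R_F).$$
The constant rank theorem gives the stated manifold. In particular, the scheme is not observable if $R_F<D$.

Suppose that $R_F=D$. By the theorem on generic fiber dimension, the set of all complex solutions, without normalization, has dimension $2F$. No solution has a zero column, because the $I_n\times|S_n|$ data matrix of each area has rank $F$. Every scaling orbit thus has dimension $2F$ and is dense in an irreducible component of the solution set. So there are finitely many orbits. This proves Theorem 1.

For Corollary 1, the inequalities imply that every partition has value at least $D$. If $\mathcal C$ violates one of them, the partition into $\mathcal C$ and singletons has value less than $D$. ∎

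## Appendix C: Proof of Theorem 2

Let $\Lambda_n\subseteq\mathbb C^{S_n}$ be the row space of the data matrix of area $n$. The monomial vectors of $x_1,\dots,x_F$ form a basis of it. A pair $(\mathbf B',\mathbf C')$ extends to a solution exactly when the $F$ vectors $(\mathbf B'(j,f)\mathbf C'(k,f))_{(j,k)\in S_n}$ form a basis of $\Lambda_n$ for every $n$. The factor $\mathbf A'$ is then unique.

*Necessity.* If condition 1 fails, there is a torsion point $t\ne1$ of $(\mathbb C^*)^D$ with $t^e=1$ for all $e\in L(\mathcal N_F)$. Replace $x_1$ by $tx_1$.

If condition 1 holds and condition 2 fails, then $\mathbb Z^D=L(\mathcal P)\oplus L(\mathcal Q)$ with both summands nonzero. The torus splits accordingly. Exchange the $\mathcal Q$-coordinates of $x_1$ and $x_2$.

Both operations preserve $\Lambda_n$ for $n\in\mathcal N_F$. The new points are still generic, so they also span $\Lambda_n=\mathbb C^{S_n}$ in the other areas. In each case we obtain an inequivalent solution.

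*Sufficiency.* We need one more lemma.

**Lemma 5.** *For independent atoms, the polynomials $w_a$ have jointly generic coefficients, up to the scale of each. In particular, all common roots of $D$ independent atoms in $(\mathbb C^*)^D$ are simple.*

*Proof.* Evaluation on $X$ identifies $H_a/\mathbb Cw_a$ with $\mathbb C^F$. If each $x_f$ moves with velocity $v_f$, then $\dot w_a(x_f)=-\partial_{v_f}w_a(x_f)$. By independence, these values can be prescribed freely. So the map $X\mapsto([w_a])_a$ is dominant. The last claim follows from generic smoothness. ∎

Now assume conditions 1 and 2 and $R_{F+1}=D$. Adding a point only shrinks each $W_n$, so $r_F\ge r_{F+1}$. Hence $r_F(\mathcal N_F)=D$.

*Step 1: at rank $F$, the set $\mathcal N_F$ is one component.* Summing over its components gives
$$D\le\sum_{\mathcal C} r_{F+1}(\mathcal C)\le\sum_{\mathcal C} r_F(\mathcal C)=D.$$
Thus $r_{F+1}(\mathcal C)=r_F(\mathcal C)$ for each of them. A flexible component would have $r_F(\mathcal C)=u^*(\mathcal C)-F$, whereas (4) gives $r_{F+1}(\mathcal C)\le u^*(\mathcal C)-F-1$. So none is flexible, and $\sum_{\mathcal C}\delta(\mathcal C)=D$. Condition 2 leaves only one component.

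*Step 2: solutions have no zero entries in $\mathbf B'$ or $\mathbf C'$.* Let $(b,c)$ be a pair of matching columns of a solution. Its vector on $S_n$ is a nonzero element of $\Lambda_n$, so it has at most $F-1$ zeros. Every atom therefore meets the support of $bc^T$. Also, every $w_a$, read as a bilinear form, vanishes at $(b,c)$.

Up to scaling, the pairs with a given proper support form a variety of dimension less than $D$. Fix $D$ independent atoms that meet this support. Each such pair imposes a nontrivial linear condition on the coefficients of each of the $D$ forms. So generic forms have no common zero with this support, and Lemma 5 excludes it.

Hence $(b,c)$ defines a point $x_0\in(\mathbb C^*)^D$ with
$$h(x_0)=\sum_f\alpha_{nf}h(x_f)\qquad(h\in H_n).\tag{8}$$

*Step 3: the support of $(\alpha_{nf})_f$ is the same for all $n\in\mathcal N_F$.* The point $x_0$ is a simple root of $D$ independent atoms, so it continues holomorphically with $X$. Since $X$ has algebraically independent coordinates, $(X,x_0)$ is a generic point of this branch. All the equations $w_a(x_0)=0$ therefore persist along it.

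Fix $f$. Let $\mathcal P=\{n\in\mathcal N_F:\alpha_{nf}\ne0\}$ and $\mathcal Q=\mathcal N_F\setminus\mathcal P$. Moving $x_f$ with velocity $v$ moves $x_0$ with velocity $Tv$ for a linear map $T$. For $w\in W_n$, (8) gives
$$\partial_{Tv}w(x_0)=-\dot w(x_0)=\alpha_{nf}\,\partial_vw(x_f).$$

The kernel of $T$ thus consists of flexes of $\mathcal P$, so $\operatorname{rank}T\ge r_F(\mathcal P)$. The image of $T$ is annihilated by the gradients at $x_0$ of the atoms of $\mathcal Q$. These gradients span at least $r_F(\mathcal Q)$ dimensions: an independent set of atoms extends to $D$ independent atoms, and $x_0$ is a simple root of those.

It follows that $r_F(\mathcal P)+r_F(\mathcal Q)\le D$. By Step 1, $\mathcal P$ or $\mathcal Q$ is empty.

*Step 4: this support has one element.* Add a generic point $x_{F+1}$, and take $D$ atoms that are independent at rank $F+1$. Each has $F+2$ monomials. Every subset $\mathcal A$ of them has $\delta(\mathcal A)\ge|\mathcal A|$, with equality for the whole set. Choose a minimal nonempty $\mathcal A$ with equality.

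After division by monomials, the polynomials of $\mathcal A$ form a square system on the torus $\operatorname{Hom}(L(\mathcal A),\mathbb C^*)$. Let $\pi$ be the natural map from $(\mathbb C^*)^D$ to this torus. The system is generic by Lemma 5, and by minimality it satisfies the hypotheses of Esterov's theorem.

Fix $a\in\mathcal A$. The roots $\pi(x_1),\dots,\pi(x_{F+1})$ have independent monomial vectors on $a$. Since the monodromy group is the full symmetric group, any $F+1$ distinct roots have independent vectors on $a$.

By (8), $\pi(x_0)$ is a root whose vector depends on those of $\pi(x_1),\dots,\pi(x_F)$. Therefore $\pi(x_0)=\pi(x_f)$ for some $f\le F$. In the area containing $a$, the support in (8) is then $\{f\}$.

By Step 3, the same holds throughout $\mathcal N_F$. So $(x_0/x_f)^e=1$ for all $e\in L(\mathcal N_F)$, and condition 1 gives $x_0=x_f$. Every column pair of a solution is thus a scaled true pair. The $F$ pairs are distinct because they span $\Lambda_n$, so the solution is equivalent to the true factors. ∎

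## Appendix D: Proof of Proposition 1

Let $\mathcal C$ be a flexible component. Lemma 4 gives a set $\tilde S=\bigcup_{n\in\mathcal C}(S_n+\tau_n)$ such that $r_F(\mathcal C)=|\tilde S|-F$ is less than the affine dimension of $\tilde S$. The affine dependencies of $\tilde S$ therefore form a space of dimension at most $F-2$.

An $m\times t$ block with $m,t\ge2$ and $mt>F$ has a space of affine dependencies of dimension
$$(m-1)(t-1)\ge\frac{mt-2}{2}\ge\frac{F-1}{2}.$$
Any two translated blocks in $\tilde S$ thus share a nonzero dependency, which is supported on their intersection.

Two different translates of the full grid meet within a single row or column, and such a set is affinely independent. Hence all the $\tau_n$ are equal. The partition into components attains (2) without translations, which proves the first claim.

Now consider step 3 of Algorithm 1. The part $\{0\}\cup\mathcal C$ contributes
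$$(J-1)(K-1)+\delta(\mathcal C)-(F-1).$$
Any other part $\mathcal C$ contributes $|\bigcup_{n\in\mathcal C}S_n|-\kappa+1-F$, where $\kappa$ is the number of connected components of the overlap graph of its patterns. Translating these $\kappa$ pieces so that they share a point shows that this contribution is at least $u(\mathcal C)-F$. So the output is at least $R_F$.

For the reverse inequality, put all components that are not flexible in the part containing $0$, and keep each flexible component as its own part. By the subadditivity of $\delta$ and the first claim, this partition gives an output of at most $R_F$. ∎
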